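\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}[defn]{Remark}
\newtheorem{lem}[defn]{Lemma}
\newtheorem{thm}[defn]{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\vep}{\varepsilon}
\newcommand{\obs}{_{\mathrm{obs}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dens}{dens}

\title{Slipping through the gaps: nearly rectangular robots\\ that pass through every set of $N$ point obstacles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To check collisions quickly, a trajectory planner can replace an obstacle with finitely many points, placed so that a robot which avoids the points cannot reach the obstacle.
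Kousik et al.\ showed how to space these points for any convex planar footprint of positive area.
This work shows that their guarantee does not survive the removal of an arbitrarily small part of the footprint.
For every rectangle, every $N$, and every $\vep>0$, we construct a simple polygon that lies in the rectangle, has at least a fraction $1-\vep$ of its area, and can be moved rigidly through \emph{every} set of $N$ points.
It arrives from arbitrarily far away, passes within $\vep$ of any prescribed target, and leaves on the other side, while its heading varies by at most $\vep$.
The polygon depends on $N$ and $\vep$, but is chosen before the points.
Its motion is continuous and is subject to no dynamic constraints.
Two upper bounds show that the example needs both rotation and many edges.
Suppose a connected footprint has area at least a fixed fraction of its squared diameter, and the obstacle's diameter is no larger than the footprint's.
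Then a constant number of points suffices if the footprint only translates, and $O(\log n)$ points suffice if it is a simple polygon with $n$ edges.
\end{abstract}

\section{Introduction}\label{sec:intro}

An optimization-based planner must express obstacle avoidance with a short list of constraints.
The Reachability-based Trajectory Design (RTD) method of \citet{kousik} does so by buffering each obstacle and sampling the boundary of the result.
The planner then keeps the robot off the sampled points only.
This is safe because a convex robot, moving continuously, jams between two neighboring points before it can cross the buffer.
The argument covers all continuous rigid motions, so the points do not depend on the robot's dynamics.

For a non-convex robot, \citet{kousik} suggest using the convex hull or a bounding box.
It is natural to expect that this step is only a convenience.
A thin wire can be threaded between points, but a connected body that fills $99\%$ of a rectangle should jam about as readily as the rectangle does.
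The main \textbf{contribution} of this work is an example showing that no such extension holds, even if the buffer is arbitrary and the points are placed with full knowledge of the robot's shape.

Below, we review earlier work (Section~\ref{subsec:related}), outline the construction (Section~\ref{subsec:outline}), state the results (Section~\ref{subsec:contrib}), and fix notation (Section~\ref{subsec:notation}).

\subsection{Related Work}\label{subsec:related}

Three lines of work bear on this question: point representations of obstacles, passage through a single gap, and Kakeya-type motions.

\subsubsection{Point Representations}
The closest result is that of \citet[Section~6]{kousik}, which was later applied to a passenger vehicle by \citet{vaskov}.
For a rectangle of width $W$ and a buffer $b<W/2$, it prescribes a spacing of $2b$ along the straight parts of the buffered obstacle.
Points are also used to cage an object \citep{rimon}.
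In caging, the points are placed around a known pose, so they may be put inside the object's concavities.
In our problem, the points are fixed first and the robot approaches them from far away.

\subsubsection{Passage Through a Gap}
The spacing in RTD rests on a theorem of \citet{strang}: the narrowest gap that a planar convex set can pass through is determined by its width.
\citet{halperin} treat convex polytopes and windows in three dimensions, where rotation can make passage possible.
A non-convex polygon may pass through a door that is much narrower than its convex hull, and \citet{yap} gives an algorithm to find such motions.
However, these works concern one opening.
They do not say what happens when many points are spread over the whole region that the robot must traverse.

\subsubsection{Kakeya-Type Motions}
A finite union of parallel segments can be moved between any two positions within an arbitrarily small area \citep{davies}.
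Related results hold for rectifiable sets when small pieces may be deleted during the motion \citep{chang}, and for a circle with two antipodal points removed \citep{joseph}.
On the other hand, a closed connected set that can be moved within arbitrarily small area lies on a line or a circle \citep{chl}.
The moving sets in this literature have zero area.
To our knowledge, it was not known whether a connected body filling a fixed fraction of a square can pass through arbitrarily fine fields of points, even if the body may depend on the points.

\subsection{Proposed Construction}\label{subsec:outline}

Our footprint is a rectangle with thin slits cut into its top and bottom.
We refer to the point obstacles as \emph{pins}.
The robot follows a route that has some pins above it and the others below it, and it slides up and down by about its own height as it advances.
Whenever an upper pin is over an uncut column of the rectangle, each lower pin inside the rectangle must lie in a slit.
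The robot arranges these coincidences with tiny changes of heading, which shift different pins along the robot at different rates.

The difficulty is that each slit makes work for the pins on the other side, which must be lifted over it, and this calls for more slits.
We first show that this process can be ended after finitely many rounds, with only one upper pin being lifted at a time.
While that pin is lifted, it can cross a \emph{dense} row of teeth although the lower pins use only a \emph{sparse} row of slits.
So we can add material at a negligible cost in slits.
Repeating this at many scales fills the rectangle.

Two of the underlying ideas are borrowed.
Refining a motion at a much smaller scale without disturbing its earlier properties is standard in Kakeya constructions; see \citet[Section~2]{chang}.
Amplifying a small advantage by taking minima and maxima of nearly independent copies goes back to \citet{moore}.

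\subsection{Contributions}\label{subsec:contrib}

This paper has \textbf{two contributions}.
\textbf{First}, Theorem~\ref{thm:main} constructs, for each rectangle, $N$, and $\vep$, a single polygon with a fraction $1-\vep$ of the rectangle's area that passes through every set of $N$ pins by a continuous rigid motion.
The polygon is convex in one direction: its vertical sections are segments.
Hence the number of points needed to protect a fixed obstacle with nonempty interior is unbounded over footprints arbitrarily close to a rectangle.
\textbf{Second}, Theorems~\ref{thm:translate} and~\ref{thm:edges} limit how much the example can be simplified.
For a connected footprint with area comparable to its squared diameter, and an obstacle no larger than it, $O(1)$ points suffice without rotation, and $O(\log n)$ points suffice for a simple polygon with $n$ edges.

\subsection{Organization and Notation}\label{subsec:notation}

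\subsubsection{Paper Structure}
Section~\ref{sec:setup} reduces the problem to finding a path in a plane.
Section~\ref{sec:linear} introduces a linear model of that plane.
Section~\ref{sec:profiles} builds shapes of nearly full area in the model.
Section~\ref{sec:main} returns to rigid motions and proves the main theorem.
Section~\ref{sec:upper} gives the upper bounds.
The longer proofs are in the appendices.

\subsubsection{Notation}
We write $u_+=\max\{u,0\}$ for $u\in\R$, and $\supp h$ for the closed support of $h$.
Distances in $\R^2$ are Euclidean, and $\dist_\infty$ refers to the maximum norm.
A \emph{continuum} is a nonempty compact connected set.
\emph{Periodic} always means periodic with an integer period.
The density $\dens U$ of a periodic subset of $\R$ or $\Z$ is the fraction of a period that it occupies.
We use Fej\'er's lemma: if $U,V\subset\R$ are periodic and measurable, then
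\begin{equation}\label{eq:fejer}
\dens\{\xi\in U \mid n\xi\in V\}\to\dens U\cdot\dens V\qquad\text{as the integer } n\to\infty .
\end{equation}

\section{Footprints, Motions, and Pins}\label{sec:setup}

This section defines safety (Section~\ref{subsec:safety}), chooses the robot's route (Section~\ref{subsec:route}), and collects facts about continua (Section~\ref{subsec:continua}).
Its purpose is to reduce collision avoidance to the inequality \eqref{eq:free}.

\subsection{Safe Discretizations}\label{subsec:safety}

A \emph{footprint} is a continuum $Y\subset\R^2$.
A \emph{motion} is a continuous family $\{R_t\}_{t\in[0,1]}$ of orientation-preserving isometries.
It \emph{avoids} a set $X_p$ if $R_tY\cap X_p=\emptyset$ for all $t$.

\begin{defn}\label{def:safe}
A finite set $X_p\subset\R^2$ is a \emph{safe discretization} of a compact obstacle $X\obs$ for $Y$ if there is a disk with the following property.
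No motion that avoids $X_p$, and starts with $R_0Y$ outside the disk, brings $Y$ into contact with $X\obs$.
\end{defn}

\noindent This asks less than RTD does, because it does not require the points to lie near the obstacle.
A lower bound under Definition~\ref{def:safe} therefore applies to every choice of buffer.

Through Section~\ref{sec:main}, we fix $N\ge2$, $\vep\in(0,1)$, and the rectangle $X_0=[0,L]\times[0,1]$, where $L>0$ is arbitrary.
Our footprint has the form
\begin{equation}\label{eq:Y}
Y=\{(\xi,\zeta)\mid 0\le\xi\le L,\ y_-(\xi)\le\zeta\le y_+(\xi)\},
\end{equation}
where $y_\pm:\R\to[0,1]$ are continuous and piecewise linear, with $y_-<y_+$.
Such a set is a simple polygon.

\subsection{Choosing a Route}\label{subsec:route}

Place the target at the origin, and let $e_\theta=(\cos\theta,\sin\theta)$ and $\nu_\theta=(-\sin\theta,\cos\theta)$.
In the \emph{pose} $(x,v,\theta)$, the robot has heading $\theta$, and a pin $p_i$ has the body coordinates
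\begin{equation}\label{eq:body}
\xi_i=x+\ip{p_i}{e_\theta},\qquad \zeta_i=v+\ip{p_i}{\nu_\theta}.
\end{equation}
In particular, the target has body coordinates $(x,v)$.

\begin{lem}\label{lem:route}
There are $\kappa,\gamma,\omega\in(0,1)$, depending only on $N$ and $\vep$, for which the following holds with $H=2/\kappa$.
For every set $X_p$ of at most $N$ pins and every $\theta_0$, there are a closed interval $J\subset[\theta_0,\theta_0+\vep]$ of length $\omega$ and a number $\mu\in[-\vep/2,\vep/2]$ such that, for all $\theta\in J$,
\begin{align}
|\ip{p-p'}{\nu_\theta}|&\ge\kappa\,|p-p'| &&\text{for all } p,p'\in X_p\cup\{0\},\label{eq:spread}\\
|\ip{p}{\nu_\theta}-\mu|&\ge\gamma &&\text{for all } p\in X_p \text{ with } |p|\le H.\label{eq:gap}
\end{align}
\end{lem}

\begin{proof}
Set $\omega_0=\vep/(4N^2+4)$, $\kappa=\sin\omega_0$, $\gamma=\vep/(4N+4)$, and $\omega=\min\{2\omega_0,\gamma/H\}$.
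There are at most $N^2$ pairs of distinct points in $X_p\cup\{0\}$.
For each, $\ip{p-p'}{\nu_\theta}$ is a sinusoid of amplitude $|p-p'|$ with at most one zero in $[\theta_0,\theta_0+\vep]$.
So some open subinterval of length $4\omega_0$ contains no zero, and \eqref{eq:spread} holds on its middle half.
Choose $J$ in this middle half.

At the left endpoint of $J$, the heights $\ip{p}{\nu_\theta}$ cut $[-\vep/2,\vep/2]$ into at most $N+1$ intervals.
The midpoint $\mu$ of the longest is at least $2\gamma$ from every height.
If $|p|\le H$, the height of $p$ varies by at most $H\omega\le\gamma$ on $J$, which gives \eqref{eq:gap}.
\end{proof}

Call a pin \emph{near} if $|p|\le H$.
A near pin is \emph{upper} if $\ip{p}{\nu_\theta}>\mu$ on $J$, and \emph{lower} otherwise.
An upper pin and a lower pin are at least $2\gamma$ apart.
We can now eliminate the coordinate $v$.

\begin{lem}\label{lem:lift}
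Let $(x(t),\theta(t))$ be a path in $\R\times J$ along which
\begin{equation}\label{eq:free}
y_+(\xi_k)<y_-(\xi_i)+\gamma\qquad\text{for every upper pin $p_k$ and lower pin $p_i$.}
\end{equation}
Then there is a continuous $v(t)\in[-\vep/2,1+\vep/2]$ such that the motion $(x(t),v(t),\theta(t))$ of $Y$ avoids $X_p$.
\end{lem}

\begin{proof}
Let $\bar y(t)\in[0,1]$ be the largest value of $y_+(\xi_k)$ over the upper pins, or $0$ if there are none.
Set $v=\bar y-\mu$.
By \eqref{eq:gap}, an upper pin has $\zeta_k\ge\bar y+\gamma>y_+(\xi_k)$.
By \eqref{eq:gap} and \eqref{eq:free}, a lower pin has $\zeta_i\le\bar y-\gamma<y_-(\xi_i)$.
Any other pin has $|\ip{p}{\nu_\theta}|>2$ by \eqref{eq:spread}, so its second body coordinate lies outside $[0,1]$.
\end{proof}

\subsection{Paths and Continua}\label{subsec:continua}

We find the path in Lemma~\ref{lem:lift} by showing that the set where \eqref{eq:free} fails has only small connected pieces.
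We need four standard facts, the first three of which are in \citet[Chapters~IV and~V]{nadler}.
\begin{enumerate}
\item[(T1)] Let $q$ be a point of a continuum $\Gamma$ that is not contained in the open disk of radius $r$ about $q$.
Then $\Gamma$ has a subcontinuum in the closed disk that contains $q$ and meets the boundary circle.
In particular, if $\diam\Gamma\ge C>0$, then $\Gamma$ has a subcontinuum with diameter in $[C,2C]$.
\item[(T2)] Let $A_+,A_-$ be closed subsets of a compact set $Q$, and suppose no component of $Q$ meets both.
Then $Q$ is the union of disjoint compact sets $Q_+\supset A_+$ and $Q_-\supset A_-$.
\item[(T3)] A sequence of continua in a bounded region has a subsequence that converges to a continuum in the Hausdorff metric.
\item[(T4)] If a closed subset of a rectangle contains no continuum meeting both the top and the bottom side, then its complement in the rectangle contains a path from the left side to the right side.
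\end{enumerate}
Fact (T4) follows from (T3) and the Hex theorem \citep{gale}, applied on finer and finer tilings with the tiles that meet the closed set given one color.

The next lemma lets us combine obstructions of very different sizes.

\begin{lem}\label{lem:twoscale}
Let $B,B'\subset\R^2$, and suppose every continuum in $B\setminus B'$ has diameter less than $r$.
If $\Gamma\subset B$ is a continuum with $\diam\Gamma\ge2r$, then every point of $\Gamma$ is within $r$ of a point of $\Gamma\cap B'$.
\end{lem}

\begin{proof}
For $q\in\Gamma$, (T1) gives a subcontinuum of diameter at least $r$ in the closed disk of radius $r$ about $q$.
It must meet $B'$.
\end{proof}

\section{A Linear Model}\label{sec:linear}

Over a small range of headings, each $\xi_i$ in \eqref{eq:body} is nearly affine in $q=(x,\theta)$, with slope $\ip{p_i}{\nu_\theta}$ in $\theta$.
This section studies the exactly affine case.
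Section~\ref{subsec:rules} gives the definitions, and Section~\ref{subsec:gates} shows that one sparse set of sites can receive all lower pins at once.
Throughout Sections~\ref{sec:linear} and~\ref{sec:profiles}, we fix $d\in(0,1)$.

\subsection{Configurations and Rules}\label{subsec:rules}

\begin{defn}\label{def:config}
A \emph{labeling} is a pair of disjoint sets $I_+,I_-\subset\{1,\dots,N\}$, which index the upper and lower pins; we write $I=I_+\cup I_-$.
A \emph{configuration} is a labeling together with functions
\[
\xi_i(x,\theta)=x+\sigma_i\theta+\varphi_i\qquad(i\in I),
\]
where $|\sigma_i|\le1/d$, $|\sigma_i-\sigma_j|\ge d$ for $i\ne j$, and the $\varphi_i\in\R$ are arbitrary.
\end{defn}

\noindent Each $\xi_i$ is $(2/d)$-Lipschitz.
If $\xi=(\xi_i)_{i\in I}$ is a configuration, then so are $q\mapsto\xi(q+q_0)$ and $q\mapsto n\,\xi(q/n)$.

\begin{defn}\label{def:rule}
A \emph{rule} $E$ specifies, for each labeling, a closed subset of $\R^I$ that is periodic in each coordinate.
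Given a configuration, set
\[
B(E,\eta)=\{q\in\R^2\mid\dist_\infty(\xi(q),E)\le\eta\},
\]
and call $B(E)=B(E,0)$ the \emph{blocked set}.
The rule is \emph{$C$-bounded} if, for every configuration, every continuum in $B(E)$ has diameter less than $C$.
It is \emph{bounded} if this holds for some $C>0$.
\end{defn}

\noindent If $E$ is $C$-bounded and $n\ge1$ is an integer, then $E/n$ is $(C/n)$-bounded.
Boundedness also survives small perturbations.

\begin{lem}\label{lem:stable}
Let $E$ be $C$-bounded. There are $\eta,r>0$ with the following properties.
\begin{enumerate}
\item[(a)] For every configuration, every continuum in $B(E,\eta)$ has diameter less than $C$.
\item[(b)] A rule $E'$ is $C$-bounded if, for every configuration, every continuum in $B(E')\setminus B(E)$ has diameter less than $r$.
\end{enumerate}
\end{lem}

\noindent See Appendix~\ref{app:linear} for the proof.

\subsection{Aligning the Pins}\label{subsec:gates}

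On a line $\{\xi_k=z\}$, the robot turns while pin $k$ stays in one column.
The other pins move at distinct nonzero speeds.
The following lemma gives a set of sites that the lower pins soon occupy simultaneously, at a moment when the other upper pins are out of the way.

\begin{lem}\label{lem:gate}
Let $D\ge1$ be an integer, and let $A\subset\Z$ be periodic with $\dens A\le1/(4N)$.
There are $\Theta>0$ and a nonempty periodic set $Z\subset\Z\setminus A$, whose points are more than $D$ apart, with the following property.
For every configuration, every $k\in I_+$, and every $z\in\R$, each closed interval of length $\Theta$ contains the $\theta$-coordinate of a point $q$ such that $\xi_k(q)=z$ and
\begin{enumerate}
\item[(a)] $\dist(\xi_i(q),Z)\le2$ for all $i\in I_-$;
\item[(b)] $\dist(\xi_i(q),Z)>D-2$ and $\dist(\xi_i(q),\Z\setminus A)\le2$ for all $i\in I_+\setminus\{k\}$.
\end{enumerate}
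\end{lem}

\noindent The proof, in Appendix~\ref{app:linear}, chooses $Z$ at random.
This is what lets one set handle all slopes and offsets, including those with arithmetic relations.

\section{Profiles of Nearly Full Area}\label{sec:profiles}

This section solves the problem in the linear model; its main result is Lemma~\ref{lem:full}.
Section~\ref{subsec:relay} builds a single curve that can be passed between the pins.
Section~\ref{subsec:fill} thickens it.

\begin{defn}\label{def:profile}
A \emph{profile} is a pair $g=(g_-,g_+)$ of continuous, piecewise linear, periodic functions with $0\le g_-\le g_+$.
For $\delta>0$, its rule is
\[
E(g,\delta)=\{\xi\in\R^I\mid g_+(\xi_k)\ge g_-(\xi_i)+\delta\text{ for some }k\in I_+,\ i\in I_-\}.
\]
\end{defn}

\subsection{Lifting One Pin at a Time}\label{subsec:relay}

Picture a wire with tent-shaped spikes of heights $1,\dots,M$.
An upper pin can cross a spike of height $l$ while all lower pins sit in spikes of height $l-1$.
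By Lemma~\ref{lem:gate}, a bounded turn brings them there.
If taller spikes are much rarer than shorter ones, there is room for this turn.

\begin{lem}\label{lem:relay}
For every integer $M\ge1$, there is a continuous, piecewise linear, periodic function $h:\R\to[0,M]$ that attains the value $M$ and for which the rule
\[
E_h=E\big((h,h),4\big)\ \cup\ \{\xi\mid \xi_k,\xi_{k'}\in\supp h\text{ for two distinct }k,k'\in I_+\}
\]
is bounded.
\end{lem}

\noindent See Appendix~\ref{app:profiles} for the proof.
The tolerance $4$ does not grow with $M$.
The second part of $E_h$ ensures that, outside the blocked set, at most one upper pin is over a spike.

\subsection{Filling the Rectangle}\label{subsec:fill}

Because only one upper pin is over a spike of $h$, we may redesign the spikes at a finer scale with only that pin in mind.
We cut them into thin teeth.
Most teeth are solid, and a sparse set of them is hollow to receive the lower pins.
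The hollow teeth can be made arbitrarily rare while the density of all teeth stays bounded below.
Superimposing many rescaled copies then gives the following.

\begin{lem}\label{lem:full}
For all $\alpha,\delta\in(0,1)$, there is a profile $G$ with values in $[0,1]$ such that $E(G,\delta)$ is bounded, and $(G_-,G_+)=(0,1)$ outside a periodic set of density at most $\alpha$.
\end{lem}

\noindent This lemma is also proved in Appendix~\ref{app:profiles}.
Next, we carry it over to rigid motions.

\section{Passing Through Every Set of $N$ Points}\label{sec:main}

Two differences remain between the linear model and the robot.
The functions \eqref{eq:body} are not affine, and pins that are close together do not have separated slopes.
Section~\ref{subsec:curved} treats pins whose mutual distances avoid one interval.
Section~\ref{subsec:average} removes that restriction and proves the main theorem.

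\subsection{Returning to Rigid Motions}\label{subsec:curved}

Take $X_p$, $J$, and $\mu$ as in Lemma~\ref{lem:route}, and let $\xi_i$ now be given by \eqref{eq:body}.
Fix $\delta=\gamma/3$.
For a profile $G$, define the closed set
\[
B_G=\{q\in\R\times J\mid G_+(\xi_k(q))\ge G_-(\xi_i(q))+\delta\text{ for some upper }p_k\text{ and lower }p_i\}.
\]

\begin{lem}\label{lem:curved}
For all $\ell\in(0,\gamma]$ and $\alpha>0$, there are a profile $G$ with values in $[0,1]$ and a number $r\in(0,\ell/2]$, both independent of $X_p$, $J$, and $\mu$, such that:
\begin{enumerate}
\item[(a)] $(G_-,G_+)=(0,1)$ on $[0,L]$ outside a set of measure at most $\alpha$;
\item[(b)] if no two near pins have their distance in $(r,\ell)$, then every continuum in $\R\times J$ that lies in the closed $r$-neighborhood of $B_G$ has diameter less than $\ell$.
\end{enumerate}
\end{lem}

\noindent The proof, in Appendix~\ref{app:curved}, merges pins closer than $r$ and shrinks the profile of Lemma~\ref{lem:full} until the linearization error is harmless.

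\subsection{The Main Theorem}\label{subsec:average}

A set of $N$ pins has fewer than $N^2$ mutual distances.
So we average many profiles whose excluded intervals are disjoint, and only a few of them can fail.

\begin{thm}\label{thm:main}
Let $L>0$, $N\ge2$, and $\vep\in(0,1)$.
There is a simple polygon $Y\subset[0,L]\times[0,1]$ of the form \eqref{eq:Y}, with area at least $(1-\vep)L$, that has the following property.
For every set $X_p\subset\R^2$ of at most $N$ points, every target point, every $\theta_0$, and every $\Delta>0$, there is a motion of $Y$ that avoids $X_p$ and during which:
\begin{enumerate}
\item[(a)] the first body coordinate of the target goes from $-\Delta$ to $L+\Delta$;
\item[(b)] the robot comes within $\vep$ of the target;
\item[(c)] the heading stays in $[\theta_0,\theta_0+\vep]$.
\end{enumerate}
Consequently, if an obstacle contains a closed disk of radius $\vep$, then each of its safe discretizations for $Y$ has more than $N$ points.
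\end{thm}

\begin{proof}
We first construct $Y$, then find a path in the $(x,\theta)$-plane, and finally lift the path to a motion.

\emph{The polygon.}
Let $S=\lceil N^2/\delta\rceil$, $\vep'=\vep\min\{L,1\}/2$, and $r_0=\min\{\gamma,\omega\}$.
For $s=1,\dots,S$ in turn, apply Lemma~\ref{lem:curved} with $\ell=r_{s-1}$ and $\alpha=\vep'/S$ to obtain a profile $G^s$ and a number $r_s\le r_{s-1}/2$.
Define $Y$ by \eqref{eq:Y} with
\begin{equation}\label{eq:ypm}
y_-=\frac{1-\delta}{S}\sum_{s=1}^SG^s_-,\qquad y_+=\delta+\frac{1-\delta}{S}\sum_{s=1}^SG^s_+ .
\end{equation}
Then $0\le y_-<y_+\le1$, and $Y$ depends only on $L$, $N$, and $\vep$.
It contains the full column $\{\xi\}\times[0,1]$ for all $\xi\in[0,L]$ outside a set of measure at most $\vep'$.
This gives the area bound.

\emph{The path.}
Put the target at the origin and apply Lemma~\ref{lem:route}.
Call $s$ \emph{spoiled} if two near pins have their distance in $(r_s,r_{s-1})$.
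These intervals are disjoint, so fewer than $N^2$ indices are spoiled.
Let $U_s$ be the union of the sets $B_{G^j}$ over the unspoiled $j\ge s$.

We claim that every continuum in $U_s$ has diameter less than $r_{s-1}$, and argue by downward induction from $U_{S+1}=\emptyset$.
If $s$ is spoiled, then $U_s=U_{s+1}$ and the claim is inherited.
Otherwise, suppose $\Gamma\subset U_s$ is a continuum with $\diam\Gamma\ge r_{s-1}\ge2r_s$.
Continua in $U_s\setminus B_{G^s}\subset U_{s+1}$ have diameter less than $r_s$.
By Lemma~\ref{lem:twoscale}, $\Gamma$ lies in the closed $r_s$-neighborhood of $B_{G^s}$.
This contradicts Lemma~\ref{lem:curved}(b), and proves the claim.

Since $r_0\le\omega$, no continuum in the closed set $U_1$ joins the two edges of the strip $\R\times J$.
By (T4), there is a path in $[-\Delta,L+\Delta]\times J$ from $x=-\Delta$ to $x=L+\Delta$ that misses $U_1$.

\emph{The motion.}
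Fix a point of this path, an upper pin $p_k$, and a lower pin $p_i$.
The difference $G^s_+(\xi_k)-G^s_-(\xi_i)$ is less than $\delta$ for unspoiled $s$, and at most $1$ for spoiled $s$.
By \eqref{eq:ypm},
\[
y_+(\xi_k)-y_-(\xi_i)<\delta+\delta+N^2/S\le3\delta=\gamma .
\]
So Lemma~\ref{lem:lift} gives a motion that avoids $X_p$ and satisfies (a) and (c).
At some time $x=L/2$, and the target has body coordinates $(L/2,v)$ with $v\in[-\vep/2,1+\vep/2]$.
The interval $[L/2-\vep',L/2+\vep']\subset[0,L]$ has length greater than $\vep'$, so it contains the abscissa of a full column.
As $\vep'\le\vep/2$, this proves (b).

For the last assertion, take the center of the disk as the target.
By (a), the motion starts at distance at least $\Delta$ from it, where $\Delta$ is arbitrary.
By (b), it touches the obstacle.
\end{proof}

\begin{rem}\label{rem:scope}
Theorem~\ref{thm:main} does not contradict the results of \citet{kousik}, which assume convexity.
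Their points still protect the obstacle from $Y$ if the planner keeps the whole rectangle off them.
The theorem shows that keeping $Y$ itself off the points is not enough.
Like their discretization argument, it concerns all continuous rigid motions.
We do not claim that the motion above belongs to any particular family of parameterized trajectories.
\end{rem}

\section{When Few Points Suffice}\label{sec:upper}

This section shows that the example needs rotation (Section~\ref{subsec:translate}) and many edges (Section~\ref{subsec:edges}).
In both cases, $Y$ is a footprint with diameter at most $w$ and area at least $\beta w^2$, where $\beta>0$, and the obstacle lies in $[-w,w]^2$.
The proofs are in Appendix~\ref{app:upper}.

\subsection{Robots That Do Not Rotate}\label{subsec:translate}

Without rotation, area can take the place of convexity.

\begin{thm}\label{thm:translate}
If $0<r<\beta w$, then $Y$ cannot be moved by translations alone from the open left half-plane to the open right half-plane while avoiding $\{0\}\times r\Z$.
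Hence, if motions must keep their heading constant, the obstacle has a safe discretization with $O(1/\beta)$ points.
\end{thm}

\noindent So an arbitrarily small range of headings changes the worst-case number of points from bounded to unbounded.

\subsection{Polygons With Few Edges}\label{subsec:edges}

The next bound is a direct application of the $\vep$-net theorem of \citet{haussler}.

\begin{thm}\label{thm:edges}
If $Y$ is a simple polygon with $n$ edges, then the obstacle has a safe discretization with $O(\log n)$ points, where the constant depends only on $\beta$.
\end{thm}

\noindent Thus, for fixed $L$ and $\vep$, any polygon with the properties in Theorem~\ref{thm:main} has at least exponentially many edges in $N$.
In particular, no single polygon works for all $N$.

\section{Conclusion}

This paper examined how far the point representation of obstacles in RTD extends beyond convex robots.
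For connected robots that only translate, it extends with area in place of convexity.
For robots that can also turn, connectedness, convexity in one direction, and nearly full area in a rectangle together give no bound on the number of points.
Our construction uses compactness and many nested scales, so it provides no explicit bound on the number of edges.
We do not know whether the logarithmic bound of Theorem~\ref{thm:edges} is attained.

\begin{thebibliography}{99}

\bibitem[Chang and Cs\"ornyei(2016)]{chang}
A.~Chang and M.~Cs\"ornyei.
The Kakeya needle problem and the existence of Besicovitch and Nikodym sets for rectifiable sets.
arXiv:1609.01649, 2016.

\bibitem[Cs\"ornyei et~al.(2018)]{chl}
M.~Cs\"ornyei, K.~H\'era, and M.~Laczkovich.
Closed sets with the Kakeya property.
arXiv:1802.00286, 2018.

\bibitem[Davies(1971)]{davies}
R.~O. Davies.
Some remarks on the Kakeya problem.
\emph{Proc. Cambridge Philos. Soc.}, 69:417--421, 1971.

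\bibitem[Gale(1979)]{gale}
D.~Gale.
The game of Hex and the Brouwer fixed-point theorem.
\emph{Amer. Math. Monthly}, 86:818--827, 1979.

\bibitem[Halperin et~al.(2021)]{halperin}
D.~Halperin, M.~Sharir, and I.~Yehuda.
Throwing a sofa through the window.
arXiv:2102.04262, 2021.

\bibitem[Haussler and Welzl(1987)]{haussler}
D.~Haussler and E.~Welzl.
$\vep$-nets and simplex range queries.
\emph{Discrete Comput. Geom.}, 2:127--151, 1987.

\bibitem[Joseph et~al.(2026)]{joseph}
B.~Joseph, T.~Keleti, M.~K\"ok\'enyesi, A.~M\'ath\'e, and A.~Schmidt.
Continuous Kakeya type problems with special points that sweep much more area than the rest.
arXiv:2611.21316, 2026.

\bibitem[Kousik et~al.(2018)]{kousik}
S.~Kousik, S.~Vaskov, F.~Bu, M.~Johnson-Roberson, and R.~Vasudevan.
Bridging the gap between safety and real-time performance in receding-horizon trajectory design for mobile robots.
arXiv:1809.06746, 2018.

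\bibitem[Matou\v{s}ek(2002)]{matousek}
J.~Matou\v{s}ek.
\emph{Lectures on Discrete Geometry}.
Springer, 2002.

\bibitem[Moore and Shannon(1956)]{moore}
E.~F. Moore and C.~E. Shannon.
Reliable circuits using less reliable relays.
\emph{J. Franklin Inst.}, 262, 1956.

\bibitem[Nadler(1992)]{nadler}
S.~B. Nadler, Jr.
\emph{Continuum Theory: An Introduction}.
Marcel Dekker, 1992.

\bibitem[Rimon and Blake(1999)]{rimon}
E.~Rimon and A.~Blake.
Caging planar bodies by one-parameter two-fingered gripping systems.
\emph{Int. J. Robotics Research}, 18(3), 1999.

\bibitem[Strang(1982)]{strang}
G.~Strang.
The width of a chair.
\emph{Amer. Math. Monthly}, 89(8), 1982.

\bibitem[Vaskov et~al.(2019)]{vaskov}
S.~Vaskov et al.
Guaranteed safe reachability-based trajectory design for a high-fidelity model of an autonomous passenger vehicle.
arXiv:1902.01786, 2019.

\bibitem[Yap(1987)]{yap}
C.~K. Yap.
How to move a chair through a door.
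\emph{IEEE J. Robotics and Automation}, 3(3), 1987.

\end{thebibliography}

\appendix

\section{Proofs from Section~\ref{sec:linear}}\label{app:linear}

\subsection{Proof of Lemma~\ref{lem:stable}}

Suppose (a) fails for $\eta=1/n$, for every $n$.
By (T1), there are configurations and continua $\Gamma_n\subset B(E,1/n)$ with $C\le\diam\Gamma_n\le2C$.
Translating the plane changes only the offsets $\varphi_i$, so we may assume $0\in\Gamma_n$.
Since $E$ is periodic, we may also assume that the offsets are bounded.
Pass to a subsequence along which the labeling is fixed, the slopes and offsets converge, and, by (T3), $\Gamma_n$ converges to a continuum $\Gamma$.
The conditions in Definition~\ref{def:config} are closed, so the limit is a configuration.
For that configuration, $\Gamma\subset B(E)$ and $\diam\Gamma\ge C$, a contradiction.

For (b), take $r=\min\{C/2,d\eta/2\}$.
By Lemma~\ref{lem:twoscale}, a continuum in $B(E')$ of diameter at least $C$ has all its points within $r$ of $B(E)$.
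Each $\xi_i$ is $(2/d)$-Lipschitz, so the continuum lies in $B(E,\eta)$.
This contradicts (a). \qed

\subsection{Proof of Lemma~\ref{lem:gate}}

The idea is that the pins get linearly many independent chances to align, while only polynomially many cases must be covered.
Let $\Lambda$ be a large multiple of the period of $A$, and let $\Theta=d\Lambda/12$.
In this proof, constants may depend on $N$, $d$, $D$, and $A$, but not on $\Lambda$.

\emph{Reduction to finitely many cases.}
Parameterize the relevant part of the line $\{\xi_k=z\}$ by $t\in[0,\Theta]$, where $t$ is $\theta$ minus the left endpoint of the given interval.
For $i\ne k$, we have $\xi_i=a_i+s_it$ with $s_i=\sigma_i-\sigma_k$.
Round $a_i$ to the nearest integer $\hat a_i$, and $s_i$ to the nearest multiple $\hat s_i$ of $1/\Theta$.
Put $n_i(t)=\lfloor\hat a_i+\hat s_it\rfloor$.
Then
\begin{equation}\label{eq:round}
|\xi_i-n_i(t)|\le2\qquad\text{for all }t\in[0,\Theta].
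\end{equation}
For large $\Lambda$, the numbers $|\hat s_i|$, and $|\hat s_i-\hat s_j|$ for $i\neq j$, all lie in $[d/2,3/d]$.
A \emph{case} consists of the labeling, the index $k$, the residues $\hat a_i\bmod\Lambda$, and the slopes $\hat s_i$.
There are $O(\Lambda^{2N})$ cases.

\emph{Many separated times.}
Fix a case.
Call $t$ \emph{admissible} if no $n_i(t)$ lies in $A$, and the $n_i(t)$ are pairwise more than $2D$ apart modulo $\Lambda$.
For each $i$, the times with $n_i(t)\in A$ have measure at most $\Theta/(4N)+O(1)$.
An affine function with speed in $[d/2,3/d]$ moves by at most $\Lambda/4$ on $[0,\Theta]$.
It therefore spends time $O(1)$ within $2D+2$ of any given residue class.
Applying this to the differences of the functions $\hat a_i+\hat s_it$ shows that the admissible times have measure at least $3\Theta/4-O(1)$.

Similarly, for fixed $t'$, the times $t$ at which some $n_i(t)$ is within $2D$ of some $n_j(t')$ modulo $\Lambda$ have measure $O(1)$.
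So, for some constant $c>0$, we can greedily select at least $c\Lambda$ admissible times such that the windows
\[
W_i(t)=\{n_i(t)-D,\dots,n_i(t)+D\},
\]
over all $i\ne k$ and all selected $t$, are pairwise disjoint modulo $\Lambda$.

\emph{The random set.}
Form a $\Lambda$-periodic set $\Xi\subset\Z$ by including each residue class independently with probability $1/2$.
Let $Z$ consist of the points of $\Xi\setminus A$ that have no other point of $\Xi$ within distance $D$.
Say that a selected time $t$ \emph{succeeds} if $\Xi\cap W_i(t)=\{n_i(t)\}$ for every $i\in I_-$, and $\Xi\cap W_i(t)=\emptyset$ for every $i\in I_+\setminus\{k\}$.
These events are independent, and each has probability at least $2^{-(2D+1)N}$.
The probability that some case has no successful time is thus at most $O(\Lambda^{2N})e^{-c'\Lambda}$ for a constant $c'>0$.
This is less than $1$ for large $\Lambda$, so we can fix $\Xi$ such that every case has a successful time.

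At such a time, $n_i(t)\in Z$ for $i\in I_-$.
For $i\in I_+\setminus\{k\}$, we have $n_i(t)\notin A$ and $\dist(n_i(t),Z)>D$.
Now \eqref{eq:round} gives (a) and (b).
Finally, $Z$ is nonempty, because (a) applies to a configuration with one upper and one lower pin. \qed

\section{Proofs from Section~\ref{sec:profiles}}\label{app:profiles}

\subsection{Proof of Lemma~\ref{lem:relay}}

We outline the argument before giving the details.
The blocked set lies in a union of strips, one for each upper pin and each spike.
Lemma~\ref{lem:gate} cuts the strips of tall spikes at bounded intervals.
The cuts are far from the strips of shorter spikes, so the blocked pieces in those strips are too small to bridge them.

\emph{The function.}
Set $C_0=\Theta_0=1$.
For $l=1,\dots,M$ in turn, define
\begin{align*}
T_l&=2C_{l-1}+2\Theta_{l-1}/d+2M+3, & C_l&=10N^2(M+1+2T_l/d)/d^2,\\
\rho_l&=\lceil10(C_l+M+1)/d^2\rceil, & D_l&=4NM(2\rho_l+5),
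\end{align*}
and
\[
A_l=\{n\in\Z\mid\dist(n,Z_j)\le\rho_j+2\text{ for some }1\le j<l\}.
\]
Then $\dens A_l\le\sum_{j<l}(2\rho_j+5)/D_j\le1/(4N)$.
Let $Z_l$ and $\Theta_l$ be given by Lemma~\ref{lem:gate} for $A_l$ and $D_l$.
Call the points of $Z_l$ the \emph{sites of level $l$}.
The sets $Z_l$ are disjoint, and any two sites are more than $2M+2$ apart.
Define
\[
h(\xi)=\max_{1\le l\le M}\ \max_{z\in Z_l}\ (l-|\xi-z|)_+ .
\]
This function is periodic and piecewise linear, and its maximum is $M$.
Within distance $M+1$ of a site $z\in Z_l$, it equals $(l-|\xi-z|)_+$.

\emph{Strips and gates.}
Fix a configuration, and write $B=B(E_h)$.
For $k\in I_+$ and $z\in Z_l$, call the open set $\{q\mid|\xi_k(q)-z|<M+1\}$ a \emph{strip of level $l$}.
The strips cover $B$.
A \emph{gate} of this strip is a point $q$ with $\xi_k(q)=z$ and
\begin{align}
\dist(\xi_i(q),Z_{l-1})&\le2 &&\text{for all }i\in I_-,\text{ if }l\ge2,\label{eq:G1}\\
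\dist(\xi_i(q),Z_j)&>\rho_j &&\text{for all }i\in I_+\text{ and }1\le j<l.\label{eq:G2}
\end{align}
Every closed interval of length $\Theta_{l-1}$ contains the $\theta$-coordinate of a gate.
This is trivial for $l=1$.
For $l\ge2$, use the property of $Z_{l-1}$ in Lemma~\ref{lem:gate}.
Part (a) gives \eqref{eq:G1}.
For $i\ne k$, the first condition in (b) gives \eqref{eq:G2} when $j=l-1$, and the second gives it when $j<l-1$.
For $i=k$, \eqref{eq:G2} holds because $z\notin A_l$.

We now prove the following by induction on $l=0,\dots,M$; the case $l=M$ is the lemma.
\begin{quote}
$(*_l)$\quad Every continuum in $B$ that meets no strip of level greater than $l$ has diameter less than $C_l$.
\end{quote}
The case $l=0$ is vacuous.
Let $l\ge1$, assume $(*_j)$ for all $j<l$, and suppose $\Gamma$ violates $(*_l)$.
By (T1), we may assume $C_l\le\diam\Gamma\le2C_l$.

\emph{Step 1: isolating one strip.}
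Each $\xi_k$ varies by at most $4C_l/d<D_l-2M-2$ on $\Gamma$.
So $\Gamma$ meets at most one strip of level $l$ for each upper pin.
A point within $T_l$ of two of these strips satisfies $|\xi_k-z|\le W$ and $|\xi_{k'}-z'|\le W$, where $k\ne k'$ and $W=M+1+2T_l/d$.
These inequalities define a parallelogram whose extent is at most $4W/d$ in $\theta$ and at most $2W+4W/d^2$ in $x$.
Its diameter is at most $10W/d^2=C_l/N^2$.

There are fewer than $N^2/2$ such parallelograms, so they cannot cover the connected set $\Gamma$.
Choose a point of $\Gamma$ outside all of them.
Since $C_l\ge2T_l$, we can apply (T1) there with radius $T_l$.
We obtain a continuum $\Gamma'\subset\Gamma$, of diameter at least $T_l$, that meets at most one strip of level $l$.

\emph{Step 2: finding a gate.}
Apply Lemma~\ref{lem:twoscale} to $\Gamma'$ and the union of the strips of level $l$, using $(*_{l-1})$ and $T_l\ge2C_{l-1}$.
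It follows that $\Gamma'$ meets exactly one such strip, say $\Sigma=\{|\xi_k-z|<M+1\}$, and that each point of $\Gamma'$ is within $C_{l-1}$ of a point of $\Gamma'\cap\Sigma$.
So two points of $\Gamma'\cap\Sigma$ are at least $2\Theta_{l-1}/d+2M+3$ apart.
Two points of $\Sigma$ whose $\theta$-coordinates differ by at most $\Theta_{l-1}$ are at most $2\Theta_{l-1}/d+2M+2$ apart.
Therefore $\Sigma$ has a gate $q^*=(x^*,\theta^*)$ with $\theta^*$ strictly between the $\theta$-coordinates of two points of $\Gamma'\cap\Sigma$.

\emph{Step 3: $\Gamma'$ does not pass through the gate.}
Suppose $q=q^*+(u,0)\in\Gamma'$ with $|u|\le M+1$.
This displacement adds $u$ to every $\xi_i$.
So $h(\xi_k(q))=(l-|u|)_+$.
For $i\in I_-$, we have $h(\xi_i(q))\ge(l-3-|u|)_+$, by \eqref{eq:G1} if $l\ge2$ and trivially if $l=1$.
Hence $h(\xi_k(q))\le h(\xi_i(q))+3$.

Since $q\in\Gamma'$, it lies in no strip of level at least $l$ other than $\Sigma$.
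It lies in no strip of level $j<l$, by \eqref{eq:G2} and $\rho_j\ge2M+2$.
So $\xi_{k'}(q)\notin\supp h$ for every upper pin $k'\ne k$.
Together, these facts give $q\notin B$, a contradiction.

\emph{Step 4: $\Gamma'$ does not pass around the gate.}
By Steps 2 and 3, the sets
\[
\Gamma_\pm=\Gamma'\cap\overline\Sigma\cap\{\pm(\theta-\theta^*)\ge0\}
\]
are nonempty, compact, and disjoint.
Some component $\Gamma''$ of the compact set $Q=\Gamma'\setminus\Sigma$ meets both.
Otherwise, (T2) with $A_\pm=Q\cap\Gamma_\pm$ would split $\Gamma'$ into the disjoint nonempty compact sets $Q_\pm\cup\Gamma_\pm$.

The continuum $\Gamma''$ meets some strip, but none of level at least $l$.
Let $j$ be the highest level that it meets, so that $1\le j<l$; for $l=1$ this is already a contradiction.
By $(*_j)$, $\diam\Gamma''<C_j$.
Since $\Gamma''$ has points on both sides of $\theta^*$, a point of $\Gamma''\cap\Gamma_+$ has $|\theta-\theta^*|<C_j$.
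That point lies in $\overline\Sigma$, so it is within $C_j+C_j/d+M+1$ of $q^*$.
Thus all of $\Gamma''$ is within $3C_j/d+M+1$ of $q^*$.
As $\Gamma''$ meets a strip of level $j$, some $i\in I_+$ satisfies
\[
\dist(\xi_i(q^*),Z_j)\le M+1+\frac2d\Big(\frac{3C_j}{d}+M+1\Big)\le\rho_j .
\]
This contradicts \eqref{eq:G2}, and completes the induction. \qed

\subsection{Proof of Lemma~\ref{lem:full}}

Let $M=\lceil8/\delta\rceil$, take $h$ from Lemma~\ref{lem:relay}, and put $c=\dens\{h\ge M/2\}>0$.
Choose an integer $m\ge1$ with $(1-c/9)^m\le\alpha/2$.
The order of choices matters: the number $m$ of copies is fixed before we decide how rare the hollow teeth are.

\emph{Step 1: a profile for one upper pin.}
Apply Lemma~\ref{lem:gate} with $A=\emptyset$ and $D=\lceil4Mm/\alpha\rceil$ to obtain $Z$ and $\Theta$.
Among the sets of integers that contain $Z$, have the same period, and have all points more than $3M$ apart, let $Z'$ be maximal.
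Consecutive points of $Z'$ are then at most $6M+1\le7M$ apart.
Define a profile by
\[
\tau_-(\xi)=(M-\dist(\xi,Z))_+,\qquad\tau_+(\xi)=(M-\dist(\xi,Z'))_+ .
\]
It satisfies
\begin{equation}\label{eq:taudens}
\dens\{\tau_->0\}\le\frac{2M}{D}\le\frac{\alpha}{2m},\qquad\dens\{\tau_+\ge M/2\}\ge\frac17 .
\end{equation}

For a configuration and a fixed $k\in I_+$, let
\[
B_k=\{q\mid\tau_+(\xi_k(q))\ge\tau_-(\xi_i(q))+4\text{ for some }i\in I_-\}.
\]
A continuum in $B_k$ lies in a single strip $\{|\xi_k-z|\le M\}$ with $z\in Z'$, because these strips are separated.
Let $q$ be a point on the line $\{\xi_k=z\}$ that satisfies Lemma~\ref{lem:gate}(a).
At $q+(u,0)$ with $|u|\le M$, we have $\tau_+(\xi_k)=M-|u|$ and $\tau_-(\xi_i)\ge M-|u|-2$ for all $i\in I_-$.
So this cross-section of the strip misses $B_k$.
Hence the continuum has extent less than $\Theta$ in $\theta$, and diameter at most $C'=2M+2\Theta/d$.

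\emph{Step 2: a profile for all upper pins.}
For a large integer $n$, set
\[
f_\pm(\xi)=\min\{h(\xi),\tau_\pm(n\xi)\}.
\]
Let $q\in B(E(f,4))\setminus B(E_h)$, and choose $k\in I_+$ and $i\in I_-$ with $f_+(\xi_k)\ge f_-(\xi_i)+4$ at $q$.
Then $\xi_k\in\supp h$, and $k$ is the only upper pin with this property.
We cannot have $f_-(\xi_i)=h(\xi_i)$, since that would give $h(\xi_k)\ge h(\xi_i)+4$.
Therefore
\begin{equation}\label{eq:fine}
\tau_+(n\xi_k)\ge\tau_-(n\xi_i)+4 .
\end{equation}

Now let $\Gamma$ be a continuum in $B(E(f,4))\setminus B(E_h)$.
The closed sets $\Gamma\cap\{\xi_k\in\supp h\}$, for $k\in I_+$, partition $\Gamma$.
So the same $k$ serves for every point of $\Gamma$.
By \eqref{eq:fine}, $n\Gamma$ lies in the set $B_k$ of the configuration $q\mapsto n\,\xi(q/n)$.
Thus $\diam\Gamma\le C'/n$.
By Lemma~\ref{lem:stable}(b), $E(f,4)$ is bounded for all large $n$.
By \eqref{eq:fejer} and \eqref{eq:taudens}, we can fix such an $n$ for which
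\begin{equation}\label{eq:fdens}
\dens\{f_->0\}\le\frac{\alpha}{2m},\qquad\dens\{f_+\ge M/2\}\ge\frac c8 .
\end{equation}

\emph{Step 3: amplification.}
We choose integers $1=n_1<n_2<\dots<n_m$ so that, for each $j$, the rule $E_j=\bigcup_{j'\le j}E(f,4)/n_{j'}$ is bounded and
\[
\dens\{\xi\mid f_+(n_{j'}\xi)<M/2\text{ for all }j'\le j\}\le(1-c/9)^j .
\]
Both hold for $j=1$.
Given $n_1,\dots,n_j$, every sufficiently large $n_{j+1}$ works.
Indeed, continua in $B(E_{j+1})\setminus B(E_j)$ have diameter $O(1/n_{j+1})$, uniformly over configurations, so Lemma~\ref{lem:stable}(b) applies.
The density bound follows from \eqref{eq:fejer} and \eqref{eq:fdens}.

Finally, set
\[
F_\pm(\xi)=\max_{1\le j\le m}f_\pm(n_j\xi),\qquad G_\pm=\min\{1,2F_\pm/M\}.
\]
Suppose $G_+(\xi_k)\ge G_-(\xi_i)+\delta$.
Then $F_+(\xi_k)\ge F_-(\xi_i)+M\delta/2\ge F_-(\xi_i)+4$.
For an index $j$ attaining the maximum in $F_+(\xi_k)$, this gives $f_+(n_j\xi_k)\ge f_-(n_j\xi_i)+4$.
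So $E(G,\delta)\subset E_m$, and $E(G,\delta)$ is bounded.
The sets $\{G_->0\}$ and $\{G_+<1\}$ each have density at most $\alpha/2$. \qed

\section{Proof of Lemma~\ref{lem:curved}}\label{app:curved}

Use the linear model with $d=\min\{\kappa\ell,1/H\}$.
Lemma~\ref{lem:full} gives a profile $G^0$ that equals $(0,1)$ outside a set of density at most $\min\{1,\alpha/L\}/2$, and whose rule $E=E(G^0,\delta)$ is $C$-bounded for some $C$.
Take $\eta$ from Lemma~\ref{lem:stable}(a).
Set
\[
G_\pm(\xi)=G^0_\pm(n\xi),\qquad r=\frac{\eta}{2n(H+2)} ,
\]
where the integer $n$ is so large that (a) holds, $r\le\ell/2$, $C/n\le\ell$, and $2HC^2/n\le\eta/2$.
None of these choices involves $X_p$, $J$, or $\mu$.

To prove (b), choose a maximal set of near pins with mutual distances at least $\ell$, and call its members \emph{representatives}.
Every near pin is less than $\ell$ from a representative, and hence within $r$ of it.
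Since $r<2\gamma$, the two are both upper or both lower.
Let $\xi(q)$ be the vector of coordinates \eqref{eq:body} of the representatives.
Each coordinate is $(H+1)$-Lipschitz in $q$ and $1$-Lipschitz in the position of the pin.
So, if $q$ is within $r$ of $B_G$, then changing two coordinates of $\xi(q)$ by at most $(H+2)r$ produces a point of $E/n$.
That is,
\begin{equation}\label{eq:near}
\dist_\infty(n\,\xi(q),E)\le\eta/2 .
\end{equation}

Suppose (b) fails.
By (T1), there is a continuum $\Gamma\subset\R\times J$ with $C/n\le\diam\Gamma\le2C/n$ on which \eqref{eq:near} holds.
Let $\tilde\xi$ be the linearization of $\xi$ at a point $(x_1,\theta_1)\in\Gamma$.
Its slopes $\sigma_i=\ip{p_i}{\nu_{\theta_1}}$ satisfy $|\sigma_i|\le H\le1/d$.
By \eqref{eq:spread}, they differ by at least $\kappa\ell\ge d$.
So $\tilde\xi$ is a configuration.
Taylor's theorem gives $|\xi_i-\tilde\xi_i|\le(H/2)(2C/n)^2$ on $\Gamma$.
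Therefore
\[
\dist_\infty(n\,\tilde\xi(q),E)\le\eta/2+2HC^2/n\le\eta\qquad\text{for all }q\in\Gamma .
\]
For the configuration $q\mapsto n\,\tilde\xi(q/n)$, the set $n\Gamma$ is thus a continuum in $B(E,\eta)$ of diameter at least $C$.
This contradicts Lemma~\ref{lem:stable}(a). \qed

\section{Proofs from Section~\ref{sec:upper}}\label{app:upper}

\subsection{Proof of Theorem~\ref{thm:translate}}

Suppose $Y+s(t)$ is such a motion.
Extend it to all $t\in\R$ by horizontal translations, so that the robot comes from infinitely far left and leaves infinitely far right.
For $u\in Y$ and $j\in\Z$, the curve $t\mapsto u+s(t)-(0,jr)$ misses the origin.
Its total change of argument is an odd multiple of $\pi$, and depends continuously on $u$.
Since $Y$ is connected, this change is a number $a_j$ that does not depend on $u$.
For large positive $j$, the curve lies below the origin and $a_j=\pi$.
For large negative $j$, we have $a_j=-\pi$.

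If $Y$ contained both $u$ and $u+(0,nr)$ for an integer $n\ne0$, then $a_j=a_{j-n}$ for all $j$, which is impossible.
So each vertical section of $Y$ maps injectively to $\R/r\Z$, and has measure at most $r$.
The area of $Y$ is then at most $rw<\beta w^2$, a contradiction.

For the second assertion, take $r=\beta w/2$.
Place a row of points with spacing $r$ on each of the four lines on which one coordinate equals $\pm3w$, and keep the $O(1/\beta)$ points in $[-6w,6w]^2$.
Suppose a motion of constant heading starts far away, avoids these points, and touches the obstacle at time $t_1$.
Let $t_0<t_1$ be the last earlier time at which the robot is disjoint from $(-5w,5w)^2$.
During $[t_0,t_1]$, the robot lies in $[-6w,6w]^2$, so it avoids the four infinite rows.
At time $t_0$, it touches a side of $[-5w,5w]^2$, say the left side, so its first coordinates are all at most $-4w$.
At time $t_1$, they are all at least $-2w$.
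It has therefore crossed the row at $-3w$, which contradicts the first assertion applied to a congruent copy of $Y$. \qed

\subsection{Proof of Theorem~\ref{thm:edges}}

We first bound the VC dimension of the family of all placements of $Y$.
Whether a point lies in $Y$ is determined by its position relative to the $n$ lines that support the edges.
By \eqref{eq:body}, whether a pin lies in a placement is thus determined by the signs of $n$ affine functions of $(x,v,\cos\theta,\sin\theta)$.
For $m$ pins, the resulting $mn$ functions on $\R^4$ have $O((mn)^4)$ sign patterns.
If the pins are shattered, then $2^m=O((mn)^4)$, so $m=O(\log n)$.

The $\vep$-net theorem \citep[see][Theorem~10.2.4]{matousek} states the following.
Given a probability measure, a family of measurable sets of VC dimension at most $V\ge2$, and $0<\lambda\le1/2$, some set of $O((V/\lambda)\log(1/\lambda))$ points meets every member of measure at least $\lambda$.
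Every placement of $Y$ that touches the obstacle lies in $[-2w,2w]^2$, and covers at least a fraction $\beta/16$ of it.
Apply the theorem to the uniform measure on this square, with $\lambda=\beta/16$.
We obtain $O(\log n)$ points that meet every such placement, so they form a safe discretization. \qed

\end{document}
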